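# Satisficing in Bandits with Knapsacks When the Horizon or the Threshold Is Unknown

Claude

*Autonomous unpublished manuscript*

**Abstract.** Feng, Ma and Zhu (2026) obtain constant satisficing regret in bandits with knapsacks, using an algorithm that is given both the threshold $S$ and the horizon $T$. We show that either input alone suffices, that they cannot both be dropped, and what each is worth. With $K$ arms and exceeding gap $\Delta$, the optimal bound is $\tilde\Theta(K/\Delta)$ if $T$ is known, whether or not $S$ is. If $T$ is unknown, standard regret is linear in the worst case, yet satisficing regret can still be kept constant. The optimal bound is then $\tilde\Theta(K/\Delta^{\varphi})$, where $\varphi=(1+\sqrt5)/2$ is the golden ratio. For general problem classes we give black-box reductions and matching lower bounds, for three kinds of learning oracle and every oracle rate $T^\alpha$ with $1/2\le\alpha<1$. For example, under a $\sqrt T$ strong regret oracle the optimal exponent of $1/\Delta$ is $1$ with both inputs, $\varphi$ without the threshold, and $1+\sqrt2$ without the horizon.

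## 1. Introduction

In bandits with knapsacks (BwK), every arm pull earns a random reward and draws on a fixed stock of resources (Badanidiyuru et al. 2018). Feng, Ma and Zhu (2026), henceforth FMZ, introduced a satisficing version. At each step the learner plays a distribution over arms and is charged the amount by which its mean reward falls short of a threshold $S$. If the best affordable reward exceeds $S$ by $\Delta$, their algorithm keeps the expected total charge below a constant that depends on $\Delta$ but not on the horizon $T$.

Their algorithm takes both $T$ and $S$ as inputs. Either may be unavailable:

- **Uncertain traffic.** An operator with a fixed computing credit must meet a service level, but does not know how many requests the credit has to cover.
- **Targets set afterwards.** Traffic is known, but the service will be audited against levels that differ across clients or are fixed only later.

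The first case is specific to knapsacks. Without budgets, an unknown horizon is handled by doubling. With a budget $B$, the horizon determines the affordable spending rate $B/T$, and without it sublinear standard regret is impossible (Balseiro et al. 2022).

A satisficer can instead seek the cheapest policy that reaches $S$, which does not depend on $T$. To stay above $S$ while learning that policy, however, it must overshoot. Overshooting is free if the horizon turns out short, and causes early depletion if it turns out long. We determine the optimal balance between these risks, and solve the corresponding problem for an unknown threshold.

### 1.1 Main Contribution

Suppose a learning oracle has regret $\tilde O(n^\alpha)$ over $n$ steps. Put
$$\kappa=\frac{\alpha}{1-\alpha},\qquad \gamma(\mu)=\frac{\mu+\sqrt{\mu^2+4\kappa}}2,\qquad\text{so that}\quad \gamma(\mu)=\mu+\frac{\kappa}{\gamma(\mu)}.$$

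**Table 1.** Optimal exponent of $1/\Delta$ in the satisficing regret. Values for $\alpha=1/2$ are in brackets.

| Oracle guarantee | $S$ and $T$ known | Only $T$ known | Only $S$ known |
|---|---|---|---|
| Standard regret (Condition 1) | $\kappa+1$ $[2]$ | $\kappa+1$ $[2]$ | $\gamma(\kappa+1)$ $[1+\sqrt2]$ |
| Strong regret (Condition 2) | $\kappa$ $[1]$ | $\gamma(\kappa)$ $[\varphi]$ | $\gamma(\kappa+1)$ $[1+\sqrt2]$ |
| Certified regret (Condition 3) | $\kappa$ $[1]$ | $\kappa$ $[1]$ | $\gamma(\kappa)$ $[\varphi]$ |

The upper bounds in the first column are those of FMZ. We prove the other upper bounds and all the lower bounds.

- In Sections 3 and 4, we present SPACE (Satisficing by Probing And Covered Exploration) and show that it attains the last column without knowing $T$.
- In Section 5, we attain the middle column with an algorithm whose guarantee holds for all thresholds at once.
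- In Section 6, we show that no entry can be improved. The golden ratio is forced already by two non-null arms and a horizon known to be either $B$ or $2B$.
- In Section 7, we apply the results to finite-armed BwK and dynamic pricing.

### 1.2 Related Works

Michel et al. (2023) and Feng et al. (2025) prove constant satisficing regret without resources. The closest work is FMZ. From it we take the model, Conditions 1 and 2, and three devices: oracle calls in geometric rounds, averaging a run and mixing in the null arm, and the resource reserve of Section 5.

Balseiro et al. (2022) study horizon uncertainty in online allocation and obtain competitive ratios. Elumar et al. (2025) give a horizon-free BwK algorithm, but it is told the per-step budget, which is the quantity we lack.

Protecting exploration with a safe policy is a known idea (Wu et al. 2016, Pacchiano et al. 2021). Stradi et al. (2024) first learn such a policy, obtain constant constraint violation, and show that regret must depend on its safety margin. That cost of safety is one side of our trade-off. Here safety is optional and is paid for in resources, so the learner must decide when to buy it.

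Condition 3 is modeled on the policy certificates of Dann et al. (2019). Guarantees at all accuracy levels at once appear in uniform-PAC and last-iterate learning (Dann et al. 2017, Liu et al. 2024), and Sukenik and Merlis (2026) study expected sample complexity through policy gaps. Our threshold-free bound under Condition 3 is in that spirit. The hidden paths in Appendix D are variants of the familiar combination lock.

## 2. Problem Formulation

### 2.1 Notations

We write $u^+=\max\{u,0\}$. Constants may depend on the parameters $\alpha,\beta,b$ below. The notation $\tilde O$ also hides powers of $\log(2Ad/\Delta)$, or of $\log(2Ad/\varepsilon)$ within a round of accuracy $\varepsilon$. Here $d$ is the number of resources and $A$ is defined in Section 3.1. In bounds on satisficing regret, $\tilde O$ never hides $T$ or $B$.

### 2.2 Model

The learner knows a class of instances containing the true one. Pulling arm $X$ gives an independent outcome in $[0,1]^{1+d}$, with mean reward $r(X)$ and mean consumptions $c_1(X),\dots,c_d(X)$. A null arm has outcome zero. At step $t$ the learner chooses a *policy* $\pi_t$, a distribution over arms, and pulls $X_t\sim\pi_t$. We extend $r$ and $c_j$ linearly to policies. Once the consumption of some resource exceeds its budget, only the null arm may be played.

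Scaling consumptions down, we may assume that all budgets equal the smallest one, $B$. For a *pace* $x\ge0$, let
$$V(x)=\sup\{r(\pi):c_j(\pi)\le x\text{ for all }j\}.$$
Standard regret is $TV(B/T)-\mathbb E\sum_t r(\pi_t)$. For $S\in[0,1]$, satisficing regret is
$$\mathrm{Regret}_S=\mathbb E\sum_{t=1}^T(S-r(\pi_t))^+.$$
We call the summands *shortfalls*.

**Assumption 1.** $B\ge bT$, where $B$ and $b\in(0,1]$ are known.

The function $V$ is concave, nondecreasing, $[0,1]$-valued and constant on $[1,\infty)$. Hence it is $(2/b)$-Lipschitz on $[b/2,\infty)$. Let $y=\min\{1,B/T\}$. The *exceeding gap* is $\Delta=V(y)-S$, and the *headroom* is $H=V(1)-S\ge\Delta$. Our upper bounds concern the realizable case $\Delta>0$.

### 2.3 Model Discussion

**Proposition 1.** Even on a known instance, an algorithm given neither $S$ nor $T$ cannot have constant satisficing regret in all realizable cases. An algorithm given only $S$ cannot combine constant satisficing regret in realizable cases with sublinear standard regret in the others.

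*Proof.* Take $b=1/4$ and two arms with deterministic (reward, consumption) pairs $(1,1)$ and $(1/2,1/4)$. Let $m$ be the expected number of pulls of the first arm in the first $B$ steps. For $(S,T)=(3/4,B)$, the satisficing regret is at least $B/4-m/2$. Constant regret thus forces $m\ge B/2-O(1)$.

The total reward over $4B$ steps is then at most $2(B+1)-m\le 3B/2+O(1)$. For $T=4B$ we have $V(y)=1/2$. So the standard regret is linear, and so is the satisficing regret at the realizable threshold $7/16$. ∎

## 3. SPACE: Satisficing without the Horizon

### 3.1 Algorithm Template

An oracle run of $n$ steps at pace $x\ge b/2$ selects policies $\pi_1,\dots,\pi_n$ and, as in FMZ, never consumes more than $nx$ of any resource. Each condition below is required for all such $n$ and $x$, with known constants $C_1\ge1$, $\alpha\in[1/2,1)$ and $\beta\ge0$. We put $A=C_1^{\kappa+1}$.

**Condition 1 (Standard Regret).** $\mathbb E\sum_s(V(x)-r(\pi_s))\le C_1n^\alpha\log^\beta(en)$.

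**Condition 2 (Strong Regret).** $\mathbb E\sum_s(V(x)-r(\pi_s))^+\le C_1n^\alpha\log^\beta(en)$.

**Condition 3 (Certified Regret).** Given $q\in(0,1)$, the oracle announces a number $\ell_s\in[0,1]$ with each $\pi_s$. With probability at least $1-q$, we have $\ell_s\le r(\pi_s)$ for all $s$, and $\sum_s(V(x)-\ell_s)^+\le C_1n^\alpha\log^\beta(en/q)$.

Condition 2 implies Condition 1. Section 7 verifies Condition 3 for a standard optimistic algorithm. The template has three components.

**Probes.** A probe estimates $V(x)$ and returns a policy that nearly attains it.

**Lemma 1.** Let $x\ge b/2$, $\delta\in(0,1]$ and $q\le\delta/32$. There is a procedure, the *probe of $x$ with accuracy $\delta$*, consisting of oracle runs at pace $x$. Their total length $N_\delta\le A\delta^{-\kappa-1}\,\mathrm{polylog}(Ad/(\delta q))$ does not depend on $x$. The probe's expected standard regret is at most $\delta N_\delta$, and so is its expected strong regret under Condition 2. With probability $1-O(q\log(1/q))$ it *succeeds*, meaning that it returns $(\pi,v)$ with
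$$c_j(\pi)\le x\ \text{ for all }j,\qquad V(x)-\delta\le v\le r(\pi)\le V(x).\tag{1}$$
Under Condition 3, success also includes $\ell_s\le r(\pi_s)$ for all $s$ and $\sum_s(V(x)-\ell_s)^+\le\delta N_\delta$.

**Dilution.** Probes run under the cover of an *incumbent* policy $\hat\pi$. To execute oracle step $s$ with *dilution* $g_s\ge0$, play the mixture $(\pi_s+g_s\hat\pi)/(1+g_s)$ until the draw comes from $\pi_s$. Only that outcome is passed to the oracle, so the law of its run is unchanged. The oracle step takes $1+g_s$ time steps on average, and its expected total shortfall is
$$\big(S-r(\pi_s)-g_s(r(\hat\pi)-S)\big)^+.\tag{2}$$

**Rounds.** Round $i$ uses $\varepsilon=2^{-i}$ and $q=(\varepsilon/(32Ad))^{\kappa+3}$. Its incumbent comes from round $i-1$, and is the null arm in round 1. At its start, the round computes a number $G$, specified below, and a cap $L_i=\lceil2G\log(G/q)\rceil$.

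If $L_i>B/(2i^2)$, the algorithm *commits* and plays the incumbent from then on. Otherwise it runs the round. A round that needs more than $L_i$ steps is abandoned, and the incumbent is reset to its initial state. All rounds therefore end before time $B$, so no resource runs out during them. A commitment at the start of round $i$ lasts at most $B/b\le2i^2L_i/b$ steps.

We now describe a round of **SPACE-S**, the version given $S$ but not $T$. Let $\mu=\kappa$ under Condition 3 and $\mu=\kappa+1$ under Condition 1. Put $\gamma=\gamma(\mu)$ and $\sigma=\varepsilon^{\kappa/\gamma}\ge\varepsilon$. The round maintains a base pace $a$. To *test the offset $u$* is to probe both $a$ and $a+u$, and to read the value $v$ returned at $a+u$.

**Step 0. Set the Dilution.** The previous round leaves an offset $\hat u$ and labels the incumbent *safe* or *unsafe*. The initial incumbent is unsafe. If the incumbent is unsafe, let $g_s=0$. If it is safe, let
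$$g_s=\frac{(S-\ell_s)^+}{\varepsilon}\ \text{ under Condition 3},\qquad g_s=g:=\min\Big\{\frac1\varepsilon,\frac6{\sigma\hat u}\Big\}\ \text{ under Condition 1}.$$

**Step 1. Approach the Threshold from Below.** Start from $a=b/2$. For $\delta=\frac14(\frac34)^j$ with $j=0,1,\dots$, as long as $4\delta>\varepsilon$, do the following with accuracy $\delta$.

- Probe $a$. If $v\ge S-3\delta$, move to the next $\delta$.
- Otherwise test $u=2b\delta,4b\delta,8b\delta,\dots$ until $v\ge S-\delta$ or $u\ge1$. Then replace $a$ by $a+u/2$.

**Step 2. Look for a Safe Policy.** Let $\bar u=\varepsilon/\sigma$ under Condition 3 and $\bar u=1$ under Condition 1. With accuracy $\varepsilon$, test the offsets $u=b\varepsilon,2b\varepsilon,4b\varepsilon,\dots$ not exceeding $\bar u$, stopping as soon as $v\ge S+\varepsilon$. Pass on the last tested $u$, and the policy returned at $a+u$ as the new incumbent. Label it safe exactly when $v\ge S+\varepsilon$.

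To define $G$, let $M$ be the sum of $(1+5\delta/\varepsilon)N_\delta$ over the $O(i^2)$ probes that these steps can make. Every accuracy satisfies $\delta\ge\varepsilon/4$, so $M=\tilde O(A\varepsilon^{-\kappa-1})$. Take $G=(1+g)M$ if the incumbent is safe under Condition 1, and $G=M$ otherwise.

### 3.2 Novelty of SPACE

**Searching without overspending.** Bisection would probe paces far above the unknown $B/T$. In Step 1, each probe at $a+u$ is paired with one at $a$, and their average pace has already been found too low to reach $S$. The search is therefore affordable under every realizable horizon.

**Deciding whether to buy safety.** The offset $u$ is the per-step price of a reward margin $\varepsilon$. If this price exceeds $\varepsilon/\sigma$, concavity forces $H=O(\sigma)$. Every horizon then has a small gap, so shortfalls of order $\sigma^{-\gamma}=\varepsilon^{-\kappa}$ are tolerable. If the price is lower, safety costs about $\varepsilon^{-\mu}/\sigma=\varepsilon^{-\gamma}$ resources. This expense harms only horizons whose gap is $O(\varepsilon)$.

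**Partial cover.** A standard oracle can hide shortfalls behind surpluses. When full safety is expensive, however, the shadow price of resources is small, and only shallow shortfalls can be hidden. A mild dilution removes them. This is why Conditions 1 and 2 share an exponent in the last column of Table 1.

## 4. Regret Analysis

**Theorem 1.** Let $\mu=\kappa+1$ under Condition 1 or 2, let $\mu=\kappa$ under Condition 3, and let $\gamma=\gamma(\mu)$. For every horizon $T\le B/b$ with $\Delta>0$, SPACE-S satisfies
$$\mathrm{Regret}_S\le\tilde O\left(\frac A{H^\gamma}+\frac{A}{\Delta^{\mu}\max\{H,\Delta^{\kappa/\gamma}\}}\right)\le\tilde O\Big(\frac A{\Delta^{\gamma}}\Big).$$

*Proof.* We analyze the process that ignores the depletion rule, and then add the expected number of steps lost to depletion. Lemma 1 and the propositions below are proved in Appendix A.

**Step 1. Output of a Round.** Call a round *good* if its probes succeed and it is not abandoned.

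**Proposition 2.** While the probes of a round succeed, each new probe of accuracy $\delta$ is at a pace $x$ with $V(x)\ge S-4\delta$. A good round ending with base pace $a$ and offset $u$ has the following properties.

(a) $V(a)\ge S-\varepsilon$ and $u\le8\varepsilon/H$. If $u>b\varepsilon$, then also $V(a+u/2)\le S+2\varepsilon$.

(b) The new incumbent has reward at least $S+\varepsilon$ if it is safe, and at least $S-2\varepsilon$ otherwise.

(c) For each resource, the new incumbent's mean consumption and the average realized consumption over the round's oracle steps are both at most $y+u$. If $\varepsilon\le\Delta/10$, both are at most $y-b\Delta/4$.

**Step 2. Bad Rounds.** If the probes succeed, then under Condition 3 each has $\sum_s(S-\ell_s)^+\le5\delta N_\delta$. Hence $\sum_s(1+g_s)\le G$ in all cases. Oracle step $s$ takes more than $\lceil(1+g_s)\log(G/q)\rceil$ time steps with probability at most $q/G$. Thus a round is bad with probability $\tilde O(q)$.

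Call a time step *spoiled* if it lies in a bad round, or in the round or commitment directly after one. A bad round spoils $\tilde O(A\varepsilon^{-\kappa-2})$ steps. By the choice of $q$, the expected total is $O(1)$. We also count as spoiled the $\tilde O(A)$ steps of round 1, or of a commitment at its start.

**Step 3. Shortfall and Depletion.**

**Proposition 3.** The expected total shortfall is $\tilde O(AH^{-\gamma})$.

**Proposition 4.** The expected number of steps lost to depletion is $\tilde O\big(A\Delta^{-\mu}/\max\{H,\Delta^{\kappa/\gamma}\}\big)$.

**Step 4. Finish the Proof.** Each lost step costs at most $1$, so the two propositions give the first inequality. The second follows from $H\ge\Delta$ and $\gamma=\mu+\kappa/\gamma$. ∎

When $H$ is bounded away from zero, the bound is $\tilde O(A\Delta^{-\mu})$. Under Conditions 1 and 3, this is the known-horizon exponent.

## 5. Satisficing without the Threshold

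**SPACE-T** is given $T$ but not $S$. Let $\zeta=\sqrt{\log(2dT^2)/(bT)}$. If $\zeta>b/2$, then $T=O(\log 2d)$ and the algorithm plays the null arm.

Otherwise each round is a single probe of $x=y-\zeta$ with accuracy $\varepsilon$. Its output is the next incumbent $(\hat\pi,\hat v)$, with $\hat v=0$ initially. Let $\nu$ equal $\kappa+1$, $\gamma(\kappa)$ and $\kappa$ under Conditions 1, 2 and 3 respectively.

- Under Condition 1 or 2, use $g_s=g=\varepsilon^{\kappa-\nu}$ and $G=(1+g)N_\varepsilon$.
- Under Condition 3, use $g_s=(\hat v-\ell_s)^+/\varepsilon$ and $G=2N_\varepsilon$.

**Theorem 2.** SPACE-T satisfies $\mathrm{Regret}_S\le\tilde O(A/\Delta^{\nu})$ simultaneously for all $S<V(y)$.

*Proof Sketch.* In rounds with $\varepsilon\gtrsim\Delta$, the incumbent may be below $S$, and dilution prolongs its use. In finer rounds the incumbent clears $S$, and it hides the oracle's mistakes once $g\gtrsim1/\Delta$. The choice of $g$ equalizes the two costs. With certificates, the finer rounds cost nothing. Appendix B gives the full proof.

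Under Condition 1, this attains the exponent $1/(1-\alpha)$ of FMZ's Theorem 1 without using the threshold.

## 6. Lower Bounds

Fix $b=1/2$. For an algorithm and a class, let $\Phi(\Delta)$ be the supremum of the satisficing regret over all instances and triples $(S,T,B)$ with exceeding gap $\Delta$.

**Theorem 3.** Let $\varepsilon\le h\le2^{-9}$ be powers of two, and let $K\ge1$. With one resource and $K+1$ non-null arms, every algorithm that is not given $T$ satisfies
$$\Phi(h)\ge \frac{cK}{\varepsilon}\qquad\text{or}\qquad\Phi(\varepsilon)\ge\frac{cK}{\varepsilon h},$$
where $c>0$ is absolute. Consequently $\limsup_{\Delta\to0}\Delta^{\varphi}\Phi(\Delta)=\Omega(K)$.

*Proof Sketch.* It takes about $K/\varepsilon^2$ pulls to learn whether some cheap arm reaches $S$. If none does, each pull creates a shortfall $\varepsilon$, unless it is offset by $\varepsilon/h$ pulls of an expensive arm with reward $S+h$. If one does and the horizon is long, those expensive pulls are wasted. Taking $h\asymp\varepsilon^{1/\varphi}$ gives the last claim, since $1+1/\varphi=\varphi$. Appendix C gives the full proof.

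**Theorem 4.** Fix $\alpha\in[1/2,1)$ and an entry $p$ of Table 1. There are constants $c,C_1,\beta>0$ such that, for every $\Delta_0>0$, some class has the following properties. It has an oracle satisfying the condition of that row. Every algorithm with the information of that column has $\Phi(\Delta)\ge c\Delta^{-p}$ for some $\Delta\le\Delta_0$.

The algorithm may be tailored to the class and need not use the oracle. The proof is in Appendix D.

## 7. Examples

**1. Finite-Armed BwK.** The optimistic algorithm of Agrawal and Devanur (2014) satisfies Condition 3 with $\alpha=1/2$ and $A=O(K\log(2dK))$, as shown in Appendix E.

**Corollary 1.** With $K$ arms, SPACE-S has satisficing regret $\tilde O(K/\Delta^{\varphi})$ without knowing $T$. SPACE-T has satisficing regret $\tilde O(K/\Delta)$ without knowing $S$.

Appendix C shows that both exponents, and the factor $K$, are optimal. For comparison, FMZ's Corollary 1 gives $\tilde O(dK/\Delta)$ when both inputs are known.

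**2. Dynamic Pricing with Limited Inventory.** Corollary 1 covers finite price sets. For continuous prices, FMZ show under their regularity assumptions that their oracle Discrete DPA satisfies Condition 2 with $\alpha=1/2$. Our theorems then give $\tilde O(\Delta^{-1-\sqrt2})$ without the length of the selling season, and $\tilde O(\Delta^{-\varphi})$ without the revenue target. We do not claim that these are optimal for that particular class.

## 8. Conclusion

A learner with resource constraints can keep its satisficing regret constant if it knows either how much reward is enough or how long its resources must last. Table 1 gives the worst-case polynomial price of missing either one. The optimal logarithmic factors remain open, as do the exact exponents for continuous pricing.

# Appendix

## A. Proofs for Theorem 1

### A.1 Proof of Lemma 1

Let $R(n)=C_1n^\alpha\log^\beta(en/q)+qn$. Under each condition, $R(n)$ bounds the expected standard regret of a run. Put $\eta=b\delta/32$, and take the least $n$ with
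$$R(n)\le\delta n/16,\qquad (d+2)e^{-2n\eta^2}\le q.$$
The probe makes $k=\lceil\log_2(1/q)\rceil$ independent runs of length $n$. Since $q\le\delta/32$ and $\kappa+1\ge2$, the length $N_\delta=kn$ is as claimed. The regret and certificate bounds follow by summing over the runs.

For one run, let $\bar\pi$ be its average policy and $\hat r$ its average realized reward. By the Azuma–Hoeffding inequality, with probability at least $1-q$,
$$|\hat r-r(\bar\pi)|\le\eta,\qquad c_j(\bar\pi)\le x+\eta\ \text{ for all }j.\tag{3}$$
The variable $D=V(x+\eta)-r(\bar\pi)$ is at least $-1$, and it is nonnegative under (3). Hence
$$\mathbb ED^+\le 2\eta/b+R(n)/n+q\le5\delta/32.$$
By Markov's inequality, $r(\bar\pi)\ge V(x)-5\delta/16$ with probability at least $1/2$. Except with probability $(k+1)q$, all runs satisfy (3) and some run satisfies this reward bound.

Select the run with the largest $\hat r$. Return $v=\hat r-\delta/8$ and the policy $\pi$ that plays $\bar\pi$ with probability $x/(x+\eta)$ and the null arm otherwise. Then $c_j(\pi)\le x$, and
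$$r(\pi)\ge\hat r-\eta-2\eta/b\ge v\ge V(x)-5\delta/16-\eta-\delta/8\ge V(x)-\delta.\qquad∎$$

### A.2 Proof of Proposition 2

Let $x^*=\min\{x\ge b/2:V(x)\ge S\}$. Either $x^*=b/2$ or $V(x^*)=S$. In both cases
$$x^*\le y-b\Delta/2.\tag{4}$$

We claim that each stage of Step 1 starts with $a\le x^*$ and $V(a)\ge S-4\delta$. This holds initially, and it is preserved if the first probe returns $v\ge S-3\delta$.

Otherwise $V(a)<S-2\delta$, so $x^*-a>b\delta$ by the Lipschitz bound. The first tested offset therefore has $a+u/2\le x^*$. So does every later one, because the preceding test showed $V(a+u/2)<S$. The last test has $V(a+u)\ge S-\delta$, also when it ends because $u\ge1$. Concavity gives $V(a+u/2)\ge S-5\delta/2$, which proves the claim.

Thus every probe has $V(x)\ge S-4\delta$, and Step 1 ends with $V(a)\ge S-\varepsilon$. A test consumes at most $a+u/2$ per oracle step on average, so Step 1 consumes at most $x^*$ per oracle step.

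Now consider Step 2. Part (b) follows from (1). If the first test finds a safe policy, then $u=b\varepsilon\le8\varepsilon/H$. When also $\varepsilon\le\Delta/10$, (4) gives $a+u\le y-b\Delta/4$.

In every other case the test at $u/2$ or at $u$ failed, so $V(a+u/2)\le S+2\varepsilon$. By concavity and $u\le1$,
$$H\le2\varepsilon+6\varepsilon/u\le8\varepsilon/u,\qquad V(a+u)\le S+5\varepsilon.$$
When $\varepsilon\le\Delta/10$, we get $V(y)-V(a+u)\ge\Delta/2$, so again $a+u\le y-b\Delta/4$.

This proves (a). Both consumptions in (c) are at most $\max\{x^*,a+u\}$, and $a\le x^*\le y$, which proves (c). ∎

### A.3 Proof of Proposition 3

**Lemma 2.** Let $b/2\le a<z$ and $m\ge(V(z)-V(a))/(z-a)$. A probe of $x$ with accuracy $\delta$ satisfies
$$\mathbb E\sum_s(V(x)-r(\pi_s)-m)^+\le\big(\delta+(V(z)-V(x))^+\big)N_\delta.$$

*Proof.* Let $x'=\max\{x,z\}$. The null arm is strictly feasible, so Lagrange duality gives $\lambda\in\mathbb R_+^d$ with
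$$\Gamma(\pi):=V(x')+\sum_j\lambda_j(c_j(\pi)-x')-r(\pi)\ge0\quad\text{for all }\pi.$$
If $x'\ge1$, take $\lambda=0$. Otherwise $\|\lambda\|_1$ is a supergradient of $V$ at $x'\ge z$, so it is at most $m$. In both cases $x'\|\lambda\|_1\le m$, and hence $\Gamma(\pi)\ge(V(x)-r(\pi)-m)^+$. Sum over the probe, using its regret bound and $\mathbb E\sum_sc_j(\pi_s)\le xN_\delta$. ∎

Spoiled steps contribute $\tilde O(A)$ in expectation. Consider a round whose predecessor, of accuracy $2\varepsilon$, was good. Then $\hat u\le16\varepsilon/H$, and a safe incumbent has $r(\hat\pi)\ge S+2\varepsilon$. It suffices to bound each probe given that the earlier probes of its round succeeded.

*Case 1: the incumbent is safe, and either Condition 3 is used or $g=1/\varepsilon$.* By (2), there is no shortfall outside spoiled steps.

*Case 2: the incumbent is safe and $g=6/(\sigma\hat u)<1/\varepsilon$.* Then $\hat u>6\varepsilon/\sigma$, so $H\le3\sigma$ and $\hat u>2b\varepsilon$. By Proposition 2(a), Lemma 2 applies with the predecessor's base pace $a$, with $z=a+\hat u/2$, and with $m=12\varepsilon/\hat u$. We have
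$$g(r(\hat\pi)-S)\ge m,\qquad V(z)\le S+4\varepsilon,\qquad V(x)\ge S-4\delta.$$
By (2) and $\varepsilon\le4\delta$, a probe has expected shortfall at most $25\delta N_\delta$. The round costs $\tilde O(A\varepsilon^{-\kappa})=\tilde O(A\sigma^{-\gamma})$.

*Case 3: the incumbent is unsafe.* Then $\hat u$ exceeds half of the predecessor's $\bar u$.

- Under Condition 3, this gives $H\le32\sigma$. Each successful probe costs at most $5\delta N_\delta$, so the round costs $\tilde O(A\sigma^{-\gamma})$.
- Under Condition 1, it gives $H\le32\varepsilon$. The round costs at most $M=\tilde O(A\varepsilon^{-\gamma})$.

Committing to a safe incumbent costs nothing. Committing to an unsafe one costs at most $4\varepsilon\cdot2i^2L_i/b=\tilde O(A\sigma^{-\gamma})$, and again $H\le32\sigma$.

Every nonzero cost is thus $\tilde O(A\sigma^{-\gamma})$ in a round with $\sigma\ge H/32$, or $\tilde O(A\varepsilon^{-\gamma})$ in a round with $\varepsilon\ge H/32$. Both geometric sums are $\tilde O(AH^{-\gamma})$. ∎

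### A.4 Proof of Proposition 4

Let $Q_j(t)$ be the consumption of resource $j$ up to time $t$. Suppose it first exceeds $B$ at time $t\le T$. Then $t>B$, all rounds are over, and $B=yT$. The number of lost steps satisfies
$$T-t\le(Q_j(t)-yt)/b.\tag{5}$$
Write $C^j$ for the realized consumption at a step. Splitting steps by the source of the draw,
$$Q_j(t)-yt=\sum_{\text{oracle}}(C^j-y)+\sum_{\text{incumbent}}\Big(c_j(\hat\pi)-y+\frac{b\Delta}4\Big)+\sum_{\text{incumbent}}\Big(C^j-c_j(\hat\pi)-\frac{b\Delta}4\Big).$$

Let $Z_j(t)$ be the third sum. By Hoeffding's lemma, $\exp(2b\Delta Z_j(t))$ is a supermartingale. Ville's inequality and a union bound give $\mathbb E\sup_{j,t}Z_j(t)^+\le(1+\log d)/(2b\Delta)$.

A spoiled step adds at most $2$ to the first two sums. For the other steps, put $W(\varepsilon)=A\varepsilon^{-\mu}/\max\{\sigma,H\}$ and apply Proposition 2(c).

In the first sum, a good round with $\varepsilon\le\Delta/10$ contributes at most $0$. Any other good round contributes at most $uM$. This is $\tilde O(W(\varepsilon))$, because $u\le\min\{\bar u,8\varepsilon/H\}$.

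In the second sum, round $i$ or a commitment at its start contributes at most $0$ if $\varepsilon\le\Delta/20$. Otherwise there are $\tilde O(G)$ terms. Each is at most $\hat u+b\Delta/4\le4\hat u$, since $\hat u\ge2b\varepsilon$.

- Under Condition 3, $\hat uG\le16\varepsilon M/\max\{\sigma,H\}$.
- Under Condition 1, $\hat uG\le(1+\min\{16/H,6/\sigma\})M$.

Both bounds are $\tilde O(W(\varepsilon))$. Since $W$ at least doubles from round to round, its sum over $\varepsilon>\Delta/20$ is $O(A\Delta^{-\mu}/\max\{H,\Delta^{\kappa/\gamma}\})$. This dominates the other terms up to logarithms. ∎

## B. Proof of Theorem 2

If the previous probe succeeded or was abandoned, then $\hat v\le V(x)$. A successful probe then has $\sum_s(1+g_s)\le G$. As in Section 4, each round is bad with probability $\tilde O(q)$, and the expected number of spoiled steps is $\tilde O(A)$.

**Depletion.** Outside spoiled steps, oracle runs consume at most $x$ per step, and incumbents have mean consumption at most $x$. So for $t>B$, the quantity $Q_j(t)-yt$ is at most the number of spoiled steps plus
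$$\sum_{\text{incumbent}}(C^j-c_j(\hat\pi))-\zeta t.$$
By Azuma–Hoeffding and $t>bT$, this is nonpositive for all $j$ and all $B<t\le T$ with probability at least $1-1/T$. By (5), depletion costs $\tilde O(A)$.

**The reserve.** Let $D=\Delta/2$. If $\Delta\ge4\zeta/b$, then $S\le V(x)-D$. Otherwise $S\le V(x)-D+2\zeta/b$, while $T=\tilde O(\Delta^{-2})$ and $\zeta T=\tilde O(1/\Delta)$. It therefore suffices to bound the shortfall below $V(x)-D$.

After a good round, $r(\hat\pi)\ge\hat v\ge V(x)-2\varepsilon$. By (2), an oracle step then costs at most
$$\big(V(x)-r(\pi_s)-D-g_s(D-2\varepsilon)\big)^+.\tag{6}$$
Let $\lambda=\kappa+1$ under Condition 1, and $\lambda=\kappa$ otherwise. Outside spoiled steps, a probe has $\mathbb E\sum_s(V(x)-r(\pi_s))^+=\tilde O(A\varepsilon^{-\lambda})$. Under Condition 1 this is simply the bound $N_\varepsilon$. Note also that $\lambda\le\nu$ and $G=\tilde O(A\varepsilon^{-\nu-1})$.

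**Rounds with $\varepsilon>D/4$.** Expression (6) is at most $(V(x)-r(\pi_s))^++2\varepsilon g_s$, so the round costs $\tilde O(A\varepsilon^{-\nu})$. A commitment costs at most $2\varepsilon\cdot2i^2L_i/b$, which has the same order. These costs sum to $\tilde O(AD^{-\nu})$.

**Rounds with $\varepsilon\le D/4$.** A commitment costs nothing, and $D-2\varepsilon\ge D/2\ge\varepsilon$. Under Condition 3, expression (6) vanishes, because
$$V(x)-r(\pi_s)-D\le\hat v-\ell_s\le\varepsilon g_s.$$
Under Conditions 1 and 2, it vanishes once $g\ge2/D$. In both cases $\nu(\nu-\kappa)=\lambda$, so an earlier round costs $\tilde O(A\varepsilon^{-\lambda})=\tilde O(Ag^{\nu})$. The sum over rounds with $g<2/D$ is $\tilde O(AD^{-\nu})$. ∎

## C. Proof of Theorem 3

Rewards are Bernoulli and consumptions are deterministic. A rich arm has mean reward $1/2+h$ and consumes $1$. Each of $K$ cheap arms consumes $1/2$. In instance $0$, all cheap arms have mean reward $1/2-\varepsilon$. In instance $k\ge1$, cheap arm $k$ has mean reward $1/2+\varepsilon$ instead. Let
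$$S=\frac12,\qquad N=\frac K{128\varepsilon^2},\qquad m=\frac{\varepsilon N}{8h},\qquad B=\frac N{512h}\ge N.$$
Here $N,m,B$ are integers and $m\ge256$. Instance $0$ with $T=B$ has gap $h$. Instance $k$ with $T=2B$ has gap $\varepsilon$.

Every arm satisfies $r(X)\le(1+2\varepsilon)c_1(X)-\frac14\mathbf 1[X\text{ is rich}]$, and total consumption is at most $B+1$. Let $n_R$ count the rich pulls in the first $B$ steps. For $T=2B$,
$$\mathrm{Regret}_{1/2}\ge B-\mathbb E\sum_tr(X_t)\ge\tfrac14\mathbb E n_R-2\varepsilon B-2.\tag{7}$$

Let $F$ be the event that the first $N$ steps contain at least $m$ rich pulls. Let $\tau$ be the time of the $m$th rich pull, capped at $N$. In instance $0$, every non-rich pull has $S-r(X)\ge\varepsilon$. By optional stopping,
$$\mathrm{Regret}_S\ge\mathbb E_0\sum_{t\le\tau}(S-r(X_t))\ge\varepsilon\,\mathbb E_0\tau-2hm\ge\varepsilon N\big(P_0(F^c)-\tfrac14\big).$$
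If $P_0(F)\le1/2$, then $\Phi(h)\ge K/(512\varepsilon)$.

Otherwise, choose a cheap arm $k$ with at most $N/K$ expected pulls in the first $N$ steps of instance $0$. Over those steps,
$$\mathrm{KL}(P_0\|P_k)\le16\varepsilon^2N/K=1/8.$$
By Pinsker's inequality, the total variation distance is at most $1/4$, so $P_k(F)\ge1/4$. The algorithm behaves identically under both horizons. Thus (7) gives
$$\Phi(\varepsilon)\ge \frac m{16}-\frac m{32}-2\ge \frac m{64}=\frac{K}{2^{16}\varepsilon h}.\qquad∎$$

**Known horizon.** Delete the rich arm, and take $K\ge8$ and $T=B=N$. With $k$ chosen as above, arm $k$ has at most $3N/8$ expected pulls in instance $k$. Hence $\Phi(\varepsilon)\ge\varepsilon N/4=K/(512\varepsilon)$, even when $S$ and $T$ are known.

## D. Proof of Theorem 4

Throughout, $\varepsilon\le h\le2^{-9}$ are sufficiently small powers of two. Each oracle below switches to the null arm when less than one unit of some resource remains.

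### D.1 The Certified Row

Take the instances of Appendix C with $K=\lceil8\varepsilon^{1-\kappa}\rceil$. For $n\ge\varepsilon^{-\kappa-1}$, the oracle of Appendix E satisfies Condition 3 with bounded constants, because $\sqrt{Kn}=O(n^\alpha)$.

For smaller $n$, play the optimal policy of instance $0$ at a pace lowered by $O(\sqrt{\log(en/q)/n})$. Announce its reward in instance $0$ as the certificate. This certificate is valid in every instance. Apart from the lowered pace, it loses at most $2\varepsilon n\le2n^\alpha$.

Appendix C now gives $\Phi(\varepsilon)=\Omega(\varepsilon^{-\kappa})$ when $T$ is known. When $T$ is unknown, it gives $\Phi(h)=\Omega(\varepsilon^{-\kappa})$ or $\Phi(\varepsilon)=\Omega(\varepsilon^{-\kappa}/h)$. Taking $h\asymp\varepsilon^{\kappa/\gamma(\kappa)}$ settles the third row. Condition 3 with $q=1/(2n)$ implies Condition 2, so the first entry of the second row follows too.

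### D.2 Hidden Paths

Let $N\in[\varepsilon^{-\kappa-1},2\varepsilon^{-\kappa-1}]$ be a power of two, so that $\varepsilon N=\Theta(N^\alpha)$. The next two classes have an arm for each binary string of length at most $N$, and hidden parameters $\theta,\xi\in\{0,1\}^N$.

For $k\le N$, *node $k$* is the string $\theta_1\cdots\theta_{k-1}$. Its outcome depends only on $(\theta_k,\xi_k)$. The string $\theta$ is the *leaf*. All other strings are *off-path* and share one outcome. For the lower bounds, outcomes are noiseless, $\theta$ is uniform, and the $\xi_k$ are independent Bernoulli$(\varepsilon)$ variables.

We give the learner extra information. Suppose the first $k<N$ pairs $(\theta_i,\xi_i)$ have been revealed. Call a string *fresh* if it equals or extends $\theta_1\cdots\theta_k$. When the learner pulls a fresh string whose longest common prefix with $\theta$ has length $j$, reveal the first $\min\{j+1,N\}$ pairs. All observations are functions of the revealed pairs, and the unrevealed pairs keep their prior law.

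Let $w_t$ be the weight of $\pi_t$ on fresh strings, with $w_t=0$ once everything is revealed. Let $J$ be the number of pairs revealed in $T$ steps. A fresh pull reveals at most two pairs in expectation, so
$$\mathbb EJ\le2\,\mathbb E\sum_{t\le T}w_t.\tag{8}$$
While at most $N/2$ pairs are revealed, a pull hits the leaf with probability at most $2^{-N/2}$. By Markov's inequality,
$$\mathbb EJ\le N/16\quad\Longrightarrow\quad\mathbb E[\text{number of leaf pulls}]\le T/4.\tag{9}$$

### D.3 The Strong Row

There are two resources, and the mean outcomes are as follows.

| Arm | $r$ | $c_1$ | $c_2$ |
|---|---|---|---|
| Rich arm | $1/2+h$ | $1$ | $0$ |
| Default arm | $1/2-\varepsilon$ | $1/2$ | $0$ |
| Node $k$ | $(1/2-\varepsilon)(1-\xi_k)$ | $1/2$ | $\theta_k/8$ |
| Leaf | $1/2+\varepsilon$ | $1/2$ | $0$ |
| Off-path string | $0$ | $1/2$ | $0$ |

The class consists of the instances with $\sum_k\xi_k\le2\varepsilon N$. The prior gives the remaining instances mass at most $e^{-1/(3\varepsilon)}$. Our horizons are polynomial in $1/\varepsilon$, so they contribute $o(1)$ to the average regret.

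**The oracle.** Resource 2 never binds at paces of at least $1/4$. An optimal policy mixes the null arm, the leaf and the rich arm with known weights. The oracle uses these weights at a pace lowered by $O(\sqrt{\log(en)/n})$, with a stand-in for the leaf.

If $n\le N$, the stand-in is the default arm, which loses $2\varepsilon n=O(n^\alpha)$. If $n>N$, the stand-in walks down the path and then stays at the leaf. It pulls each node $O(\log n)$ times to read $\theta_k$ from resource 2, which works under any bounded noise. A pull of node $k$ loses at most $2\varepsilon+\xi_k$, so the walk loses $O(\varepsilon N\log n)=O(n^\alpha\log n)$. Condition 2 therefore holds, with or without the rich arm.

**A dichotomy.** Suppose $k<N$ pairs are revealed. With conditional probability at least $\varepsilon/2$, we have $\xi_{k+1}=1$, and $\theta_{k+1}$ selects a subtree to which $\pi_t$ gives no more weight than the other. Strings of total weight at least $w_t/2$ then have reward zero, and the leaf has weight at most $w_t/2$. Hence
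$$r(\pi_t)\le\tfrac12+h\,\pi_t(\text{rich})-w_t/8.$$
Take $T=B$, and let $n_R$ count the rich pulls. If $\mathbb EJ>N/16$, then (8) gives, for every $S\le1/2$,
$$\mathrm{Regret}_S\ge\frac\varepsilon2\Big(\frac N{256}-\big(\tfrac12-S\big)B-h\,\mathbb En_R\Big).\tag{10}$$
If $\mathbb EJ\le N/16$, then (9) gives
$$\mathrm{Regret}_{1/2}\ge\varepsilon B/2-2h\,\mathbb En_R.\tag{11}$$

**Unknown horizon.** Let $S=1/2$, $m=N/(512h)$ and $B=m/(16\varepsilon)$. The horizons $B$ and $2B$ have gaps $h$ and $\varepsilon$, and (7) still applies. If $\mathbb En_R\ge m$, then (7) gives $\Phi(\varepsilon)=\Omega(N/h)$. Otherwise (10) or (11) gives $\Phi(h)=\Omega(\varepsilon N)$.

Taking $h\asymp\varepsilon^{\kappa/\gamma(\kappa+1)}$ yields the exponent $\gamma(\kappa+1)$. The class also satisfies Condition 1, so this settles the last entry of the first row as well.

**Unknown threshold.** Delete the rich arm, and let $T=B=N/(512h)$. The thresholds $1/2+\varepsilon-h$ and $1/2$ have gaps $h$ and $\varepsilon$, and the algorithm behaves identically under both. Now (10) gives $\Phi(h)=\Omega(\varepsilon N)$, or (11) gives $\Phi(\varepsilon)=\Omega(\varepsilon N/h)$. Taking $h\asymp\varepsilon^{\kappa/\gamma(\kappa)}$ yields the exponent $\gamma(\kappa)$.

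### D.4 The Standard Row

It remains to prove the exponent $\kappa+1$ when $S$ and $T$ are known. There is one resource. The (reward, consumption) pairs are $(1,1)$ for a known arm, $(\theta_k,\theta_k)$ for node $k$, $(1/2+2\varepsilon,1/2)$ for the leaf, and $(0,1)$ off the path. Thus $V(x)=x+4\varepsilon\min\{x,1-x\}$ for $x\le1$.

**The oracle.** We may assume $x\le1$. If $n\min\{x,1-x\}\le N$, mix the known arm and the null arm. Otherwise walk the path in $N$ steps, during which reward equals consumption. Then play the optimal mixture for the remaining pace, which lies in $(0,1)$. In both cases the standard regret is at most $4\varepsilon\min\{n,N\}+O(\sqrt n)=O(n^\alpha)$.

**The bound.** Let $S=1/2+\varepsilon$ and $T=2B=N/(1024\varepsilon)$, so the gap is $\varepsilon$. Let $o_t$ be the off-path weight of $\pi_t$. We have $r(\pi_t)=c_1(\pi_t)+2\varepsilon\pi_t(\text{leaf})-o_t$, and total consumption is at most $B+1$. Using $|u|=u+2(-u)^+$,
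$$\mathbb E\sum_t\big(|r(\pi_t)-\tfrac12|+o_t\big)\le2\,\mathrm{Regret}_S+2\varepsilon T+1.$$

Split $w_t=w_t'+w_t''$, where $w_t'$ is the weight of the shortest fresh string. Given the history, the next bit of $\theta$ is uniform. Conditionally, therefore,
$$\mathbb Eo_t\ge w_t''/2,\qquad \mathbb E|r(\pi_t)-\tfrac12|\ge w_t'/2-w_t''.$$
Hence $w_t\le6\,\mathbb E[|r(\pi_t)-\frac12|+o_t]$, and (8) gives
$$\mathbb EJ\le12\,(2\,\mathrm{Regret}_S+2\varepsilon T+1).$$
If $\mathrm{Regret}_S\le N/1024$, this is at most $N/16$. Then (9) gives $\mathrm{Regret}_S\ge\varepsilon T/2-1$. In either case $\Phi(\varepsilon)=\Omega(N)=\Omega(\varepsilon^{-\kappa-1})$. ∎

## E. A Certified Oracle for Finite Arms

Let $\Lambda=\log(8dKn/q)$ and $\zeta=C\sqrt{K\Lambda/n}$, for a large absolute constant $C$. If $\zeta>b/2$, play the null arm with $\ell_s=0$.

Otherwise maintain Hoeffding intervals, clipped to $[0,1]$, for every mean. At each step, choose $\pi_s$ to maximize the upper bound on reward, subject to each lower bound on consumption being at most $x-\zeta$. Announce the lower bound on $r(\pi_s)$ as $\ell_s$. Switch to the null arm, with $\ell_s=0$, if less than one unit of some resource remains.

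With probability at least $1-q$, the following all hold.

- Every interval contains its mean.
- The $\pi_s$-weighted interval widths sum to $O(\sqrt{Kn\Lambda})$, by the pigeonhole bound and Azuma–Hoeffding.
- Realized consumption exceeds cumulative mean consumption by at most $O(\sqrt{n\Lambda})$ at all times.

On this event the certificates are valid. Consumption stays below $n(x-\zeta)+O(\sqrt{Kn\Lambda})\le nx-1$, so the switch never occurs. The optimistic reward of $\pi_s$ is at least $V(x-\zeta)\ge V(x)-2\zeta/b$. Therefore $\sum_s(V(x)-\ell_s)^+=O(\sqrt{Kn\Lambda})$. This bound is trivial when $\zeta>b/2$.

Condition 3 thus holds with $\alpha=\beta=1/2$ and $C_1=O(\sqrt{K\log(2dK)})$. ∎
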